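# The k-hop Collaborate Game with Extra Hops: Θ(k log\* n) Hops Make Adaptive Greedy Competitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the k-hop Collaborate Game of Guo and Wu, a company invites initiators one at a time, and each initiator attracts participants up to k hops away in an undirected network of n users. For k ≥ 2 the revenue is not adaptive submodular, and the adaptive greedy policy loses its (1−1/e) guarantee. We ask how far the hop limit must be raised before greedy competes with the optimal k-hop policy on the same budget. Fix k ≥ 2, the revenue vector, and a positive lower bound on the acceptance probabilities. We prove that (k−1)(2 log\* n + 3) hops give a constant fraction of the optimum on every network, while (k−1)(log\* n − ω(1)) hops do not, even on forests. If all participants bring the same revenue, polynomially many hops in log\* n give the ratio 1−1/e−ε. These guarantees fail on directed networks, and they fail if some users never accept.

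## I. Introduction

Viral marketing uses a few selected users of an online social network to reach many others [1], [2]. A company that selects them one at a time can observe each cascade before making its next choice. If cascades run to completion, the adaptive greedy policy obtains a $(1-1/e)$ fraction of the optimal adaptive spread [3].

Guo and Wu [4] introduced the $k$-hop Collaborate Game, in which a cascade stops after $k$ hops and a participant's revenue depends on its distance from the nearest initiator. Their greedy policy, Adaptive-Invitation, has ratio $1-1/e$ when $k\le1$ or all edges are deterministic. They also showed that adaptive submodularity fails for $k=2$. The difficulty is that a cascade can stop just short of a valuable group of users, having revealed a good route to them. An optimal policy may spend invitations on such information, whereas greedy gives it no value.

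The hop limit is a rule of the company's own game, so the company could keep the simple policy and relax the rule. *How many hops does greedy need in order to compete with the best $k$-hop policy?* For a constant revenue vector, $n$ hops suffice by [3]. One might expect about $2k$ hops to suffice as well, since they cover one invitation for information and one to exploit it. We show that the number needed is unbounded, but grows only like $\log^* n$.

Write $K$ for the hop limit given to greedy. For fixed $k\ge2$, a fixed revenue vector, and acceptance probabilities bounded below, our contributions are these:

1. The hop limit at which greedy becomes constant-competitive lies between $(k-1)\log^*n$ and $2(k-1)\log^*n$, up to additive constants (Theorems 1 and 3).
2. Below this threshold, every $\Theta(k)$ hops take one more logarithm of the loss. With $K=(2J+3)(k-1)$ the loss is a factor $O(\log^{(J)}n)$. With $K=(J+1)(k-1)$ it can be $\Omega(\log^{(J)}n/\log^{(J+1)}n)$.
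3. For a constant revenue vector and fixed $\varepsilon>0$, a hop limit of $O((\log^*n)^3\log\log^*n)$ gives the ratio $1-1/e-\varepsilon$ (Theorem 4).
4. If some users never accept, $n^{\Omega(1)}$ hops can be necessary for $k\ge3$. On directed networks, $\Omega(\log n/\log\log n)$ hops can be necessary for $k\ge4$ (Theorem 2).

The upper bounds trace each participant of the optimal policy backward through the invitations that led to it. A short trace is paid for by one $K$-hop cascade. A long trace is worthwhile only if it passes through a sequence of unusually valuable neighborhoods. Each of these is exponentially rarer than the previous one, so they run out after $\log^*n$ steps.

**Organization:** Sec. II discusses earlier work, Sec. III defines the problem, and Sec. IV recalls the algorithm. Sec. V contains the proofs and Sec. VI concludes.

## II. Related Work

Kempe et al. [2] formulated influence maximization, and Golovin and Krause [3] developed adaptive submodularity. Guo and Wu [4] left the non-submodular case of their game open. Their sequel [5] gives the ratio $1-e^{-1/\delta}$ with $\delta=(R_0+(n-1)R_1)/(R_0-R_1)$, which is of order $1/n$ for fixed $R_0>R_1$. Other instance-dependent guarantees use the regret ratio [6] or the adaptive submodularity ratio [7]. Peng and Chen [8] obtained a constant ratio under myopic feedback, and Tong et al. [9] studied a deadline shared by all cascades. For unrestricted cascades, de Azevedo and Hennebelle [10] recently bounded the adaptivity gap by $O(\log n/\log\log n)$. We know of no earlier work on the hop limit needed to compete with an adaptive optimum.

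Our comparison is a form of resource augmentation [11]. In deterministic covering, enlarging the radius is familiar from $k$-center with outliers [12].

Among our tools, Lemma 1 follows the layer-by-layer argument that Sadeh, Cohen and Kaplan [13] used to bound the variance of step-limited spread, with the self-bounding inequality [14], [15] in place of a variance estimate. Lemma 2 splices independent realizations, a device also used in [8] and [16]. Lemma 3 is a routine use of Harris's inequality [17]. The new arguments are the constructions in Sec. V-A and the backward trace in Secs. V-C and V-D.

## III. Problem and Preliminaries

### A. Network Descriptions

Let $G=(V,E)$ be an undirected graph with $n\ge2$ users. Each edge $e$ is live with probability $p_e$, and each user $u$ accepts an invitation with probability $\theta_u$. These events are independent and their outcomes never change. Put $\theta=\min_u\theta_u$.

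Let $\Phi$ be the graph of live edges, $d$ its distance, and $B_\rho(D)=\{v:d(D,v)\le\rho\}$. We identify a vertex with its singleton. Logarithms have base 2, $\log^{(J)}$ is the $J$-fold iterate, and $\log^*n$ is the least $J$ with $\log^{(J)}n\le1$.

### B. Collaborate Game

The $k$-hop game [4] has a budget $b\le n$ and a revenue vector $R_0\ge\dots\ge R_k>0$. A policy invites at most $b$ distinct users in turn. If $u$ accepts, the policy observes every edge with an endpoint in $B_{k-1}(u)$. If $S$ is the set of users who accepted, the *participants* are $B_k(S)$ and the revenue is

$$\sum_{v\in B_k(S)}R_{d(S,v)}.$$

Let $\mathrm{OPT}_k$ be the largest expected revenue of any policy. We assume $k\ge2$ throughout.

### C. Problem Definition

For $K\ge k$, the *$K$-hop extension* is the $K$-hop game with the same network and budget, and with $R_i=R_k$ for $k<i\le K$. The extra hops are thus paid at the lowest rate. Let $\mathrm{ALG}_K$ be the expected revenue of Adaptive-Invitation in this extension.

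**Problem 1.** How large must $K$ be so that $\mathrm{ALG}_K=\Omega(\mathrm{OPT}_k)$ for every network on $n$ users and every budget?

## IV. Algorithm

Given the observations $\psi$ so far, let $\Delta(u|\psi)$ be the conditional expected increase in revenue from inviting $u$ in the $K$-hop extension. The algorithm is that of [4] with a different hop limit.

**Algorithm 1 (Adaptive-Invitation).** Repeat $b$ times:

1. Invite a previously uninvited user $u$ maximizing $\Delta(u|\psi)$.
2. Add the response to $\psi$. If $u$ accepts, also add the states of all edges with an endpoint in $B_{K-1}(u)$.

Ties are broken arbitrarily. We analyze exact gains, and Remark 1 covers Monte-Carlo estimates.

## V. Theoretical Analysis

### A. Lower Bounds

**Theorem 1.** Fix $k$ and the revenue vector. There is a constant $x_0$ with the following property. If $J\ge1$, $x=\log^{(J)}n\ge x_0$ and $k\le K\le(J+1)(k-1)$, then some instance on an $n$-vertex forest with $\theta=1$ has

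$$\mathrm{ALG}_K=O\!\left(\frac{\log x}{x}\right)\mathrm{OPT}_k.$$

In particular, the worst-case ratio tends to zero if $K\le(k-1)(\log^*n-\omega(1))$.

*Proof.* Let $N_1=t=\lfloor x/(9\log x)\rfloor\ge2$ and $N_{j+1}=2N_j^{2N_j}$. Build a tree of *hubs* whose root has level $J+1$. A hub of level $j\ge1$ has $N_j$ children of level $j-1$, each joined to it by a path of $k-1$ edges. For $j\le J$, the edge of this path at the parent has probability $1/N_j$. All other edges in the construction have probability 1.

Let $M$ be the number of vertices so far. Attach $M$ leaves to every level-0 hub. Set $b=2^{J+1}$ and add $b$ disjoint stars, each with $\lceil3MR_0/R_1\rceil$ leaves.

*Greedy.* The leaves of the tree are more than $K$ hops from the root, so no cascade reaches one through the root. Delete the root and contract the deterministic edges. Every remaining tree vertex merges with a hub. In expectation, a hub is connected to one level-0 hub in its own subtree. It is connected to its $i$-th ancestor with probability at most $2^{-i}$, and that ancestor's other branches contribute at most one level-0 hub in expectation. Hence every tree vertex attracts at most $M+2M$ participants in expectation, and its gain is at most $3MR_0$.

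The center of an unused star has a larger gain, and no star vertex ever has gain above $5MR_0$. Greedy therefore stays in the stars, and $\mathrm{ALG}_K\le5MR_0b$.

*A $k$-hop policy.* Call a hub *full* if the paths to all its children are live. The root is full, and a hub of level $1\le j\le J$ is full with probability $N_j^{-N_j}$. Inviting a full hub reveals which children are full, since they are at distance $k-1$.

Invite the root. After inviting a hub of level $j+1\ge2$, split its children into two fixed halves and invite the first full child in each half, if there is one. This uses fewer than $b$ invitations. A half has no full child with probability at most $\exp(-N_j^{N_j})$, and these bounds sum over $j$ to less than $1/2$. So the expected number of invited full level-1 hubs is at least $2^J/2=b/4$. Each attracts its own $tM$ leaves. Thus $\mathrm{OPT}_k\ge R_ktMb/4$, and the ratio is at most $20R_0/(R_kt)$.

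*Size.* Since $\prod_{j\le J}N_j\le N_{J+1}$, we have $b\le M\le2kN_{J+1}^2$. The forest therefore has at most $CN_{J+1}^4$ vertices, where $C\ge9$ depends only on $k$ and the revenue vector. For large $x_0$,

$$\log(CN_{j+1}^4)\le9N_j\log N_j\le CN_j^4 .$$

Hence $\log^{(J)}(CN_{J+1}^4)\le9t\log t\le x$, and we can pad to $n$ users with isolated vertices. For the last assertion, take $J=\lceil K/(k-1)\rceil$. ∎

The next theorem shows that our upper bounds need their hypotheses. In the directed game, a policy observes the arcs leaving $B_{k-1}(u)$.

**Theorem 2.** Let all $R_i=1$ and $K\ge k$.

1. For $k\ge3$, there is an undirected instance with $O(K^9)$ users and all $\theta_u\in\{0,1\}$ such that $\mathrm{ALG}_K=O(1/K)\,\mathrm{OPT}_k$.
2. For $k\ge4$ and $m\ge K$, there is a directed instance with $m^{O(m)}$ users and $\theta=1$ such that $\mathrm{ALG}_K=O(K/m)\,\mathrm{OPT}_k$.

*Proof.* Take $b=K+1$. Unspecified probabilities equal 1. If all initial gains are at most an integer $A$, adding $b$ stars with $A$ leaves each keeps greedy in the stars, so that $\mathrm{ALG}_K\le b(A+1)$.

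1\) Take vertices $c_0,\dots,c_K$. Between $c_{j-1}$ and $c_j$ put a layer of $K^5$ connectors, each joined to both by edges of probability $K^{-2}$. Attach $K^9$ leaves to $c_K$. The leaves and $c_1,\dots,c_K$ never accept.

There are at most $2K^6$ non-leaves, $c_0$ reaches no leaf within $K$ hops, and a connector has a live edge with probability at most $2K^{-2}$. So we may take $A=3K^7$.

With probability at least $1-Ke^{-K}\ge1/2$, every layer has a connector with both edges live. Inviting $c_0$ reveals one in the first layer, and inviting one reveals one in the next layer. The last invitation attracts the leaves, so $\mathrm{OPT}_k\ge K^9/2$.

2\) Take $m$ disjoint tracks of the same shape, directed toward the leaves, with $mK$ connectors per layer. The arc entering a connector has probability 1, and the arc leaving it has probability $1/m$. Add a root pointing to every copy of $c_0$. For each layer and each choice of one connector per track in that layer, add a hub pointing to the chosen connectors. Give each track $M$ leaves, where $M=m^{O(m)}$ is the number of non-leaves.

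The root reaches no leaf within $K$ hops, and every other vertex reaches at most $M$ leaves in expectation. So we may take $A=2M$.

Invite the root and then one hub per layer, choosing a connector with a live outgoing arc in every surviving track that has one. The connectors of the next layer in those tracks are three hops from the hub, so their arcs are revealed. Each track survives all layers with probability at least $1-Ke^{-K}\ge 1/2$. Hence $\mathrm{OPT}_k\ge mM/2$. ∎

### B. Balls in the Live Graph

In Secs. V-B to V-D, fix nonnegative vertex weights $w$ and a set $Z\subseteq V$. Put $F_\ell(D)=\mathbb E\,w(B_\ell(D))$ and assume

$$F_K(y)\le1\qquad\text{for all }y\notin Z.\tag{1}$$

In the application, $w$ will be supported on the users whom greedy has not reached, and $Z$ will be the users who rejected it. Write $d^\circ$ for distance in $\Phi-Z$, and $B^\circ_\rho(D)$ for the ball around $D\setminus Z$ in that graph.

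We use the following inequality ([14]; see [15, Sec. 3]). If $\varphi$ is nonnegative, monotone and submodular with marginal values at most 1, and $X$ contains each element independently, then for $\lambda\ge0$,

$$\mathbb E\,e^{\lambda\varphi(X)}\le\exp\big((e^\lambda-1)\,\mathbb E\varphi(X)\big).\tag{2}$$

**Lemma 1.** Let $g$ be monotone and submodular with $g(\emptyset)=0$. Let $\rho\ge1$ and $a>0$, and suppose $\mathbb E\,g(B^\circ_\rho(y))\le a$ for all $y\notin Z$. Then for every $D\subseteq V$,

$$\mathbb E\exp\!\left(\frac{g(B^\circ_\rho(D))}{2\rho a}\right)\le e^{|D|/\rho}.$$

In particular, if $|D|\le\rho$, then $\Pr[g(B^\circ_\rho(D))\ge\tau]\le\exp(1-\tau/(2\rho a))$.

*Proof.* Put $A_i=B^\circ_i(D)$ and $M_i=\mathbb E[g(A_\rho)\mid A_0,\dots,A_i]/a$. Given $A_0,\dots,A_i$, vertices join $X=A_{i+1}\setminus A_i$ independently. Moreover $M_{i+1}=\varphi(X)$, where $a\varphi(X)$ is the expected $g$-value of the union of $A_i$ and the $(\rho-i-1)$-ball around $X$ in an independent copy of $\Phi-Z-A_i$. This function is monotone and submodular, with marginal values at most 1. By (2),

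$$\mathbb E\,e^{\lambda M_{i+1}}\le\mathbb E\,e^{(e^\lambda-1)M_i}.$$

Since $e^{1/q}-1\le1/(q-1)$ for $q>1$, applying this $\rho$ times gives $\mathbb E\,e^{M_\rho/(2\rho)}\le e^{M_0/\rho}$. Subadditivity gives $M_0\le|D|$. The tail bound follows by Markov's inequality. ∎

**Lemma 2.** Let $\Phi'$ be an independent copy of $\Phi$, and let $y\notin Z$. There are graphs $\Phi^0,\dots,\Phi^\rho$, each distributed as $\Phi$, such that the $\ell$-ball in $\Phi'$ around $B^\circ_\rho(y)$ lies in the union of the $(\rho+\ell)$-balls around $y$ in the graphs $\Phi^i$. The same holds with $Z$ deleted from $\Phi'$ and from every $\Phi^i$. Consequently,

$$\mathbb E\,F_\ell(B^\circ_\rho(y))\le2\rho\qquad\text{if }\rho\ge1\text{ and }\rho+\ell\le K.\tag{3}$$

*Proof.* Put $A_i=B^\circ_i(y)$ and $A_{-1}=\emptyset$. Let $\Phi^i$ agree with $\Phi$ on edges touching $A_{i-1}$, and with $\Phi'$ elsewhere. The event $A_{i-1}=A$ depends only on edges touching $A$, so $\Phi^i$ is distributed as $\Phi$. Every vertex of $A_i$ is within $i$ hops of $y$ in $\Phi^i-Z$.

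Given $v$ in the $\ell$-ball, take the least $i$ for which $\Phi'$ (respectively $\Phi'-Z$) has a path of length at most $\ell$ from $A_i$ to $v$. By minimality this path avoids $A_{i-1}$, so it lies in $\Phi^i$. This proves the inclusion. With (1), it bounds the left side of (3) by $\rho+1$. ∎

**Lemma 3.** Fix a list of paths and an increasing graph property $Q_P$ for each path $P$. Let $P^*$ be the first live path in the list. Then

$$\Pr[P^*\text{ exists and }\Phi-E(P^*)\text{ has }Q_{P^*}]\le\Pr[P^*\text{ exists}]\cdot\max_P\Pr[\Phi\text{ has }Q_P].$$

*Proof.* Condition on $P$ being live. In the remaining edges, the event $P^*=P$ is decreasing, and the event that $\Phi-E(P)$ has $Q_P$ is increasing. Under a product measure, an increasing and a decreasing event are negatively correlated [17]. The second event has probability at most $\Pr[\Phi\text{ has }Q_P]$. Sum over $P$. ∎

### C. Tracing a Participant Backward

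Fix a deterministic $k$-hop policy with budget $b$, and put

$$r=2(k-1),\qquad L_i=1+i(k-1).$$

**Stages.** To *explore* a vertex is to reveal all its edges. Divide each accepted invitation, say to $u$, into $k$ stages $i=0,\dots,k-1$. Stage $i$ explores the unexplored vertices at distance $i$ from $u$. The history determines this set before the stage begins. A stage is *direct* if $i=0$ and *indirect* otherwise. There are at most $(k-1)b$ indirect stages.

Number all stages chronologically, and let $\sigma(x)$ be the stage that explores $x$. Let $\Phi_\sigma$ consist of the live edges whose endpoints are both unexplored before stage $\sigma$. These graphs decrease with $\sigma$. Given the history before stage $\sigma$, the edges between unexplored vertices have their original product distribution.

Suppose $x$ is explored in an indirect stage of the invitation to $u$. Fix a shortest live path $P_x$ from $u$ to $x$, chosen from the history before that stage. All other vertices of $P_x$ were explored earlier. Let $x^-$ be one that was explored earliest. Then

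$$\sigma(x^-)<\sigma(x)\qquad\text{and}\qquad P_x\subseteq\Phi_{\sigma(x^-)}.$$

**Traces.** Let $v$ be a participant. Among $v$ and its live neighbors, at least one is explored. Let $x_0$ be an earliest such vertex, and put $x_{i+1}=x_i^-$ as long as $\sigma(x_i)$ is indirect. We call $x_0,x_1,\dots$ the *trace* of $v$. By induction,

$$v\text{ is within }L_i\text{ hops of }x_i\text{ in }\Phi_{\sigma(x_i)}.\tag{4}$$

Also, $P_{x_i}$ lies in $B_{L_{i+1}}(v)$.

Call $v$ *near* if its trace ends at an index $i$ with $L_i\le K$, and *far* otherwise. A near participant lies in the $K$-ball in $\Phi_\sigma$ around the initiator of some direct stage $\sigma$. An invitation to $u$ contributes at most $\theta_uF_K(u)$ to the expected weight of these balls, so

$$\mathbb E\,w(\text{near participants})\le b\max_u\theta_uF_K(u).\tag{5}$$

**Tests.** A *test* assigns to each pair $(x,v)$ an increasing property of spanning subgraphs of $G$. Its *value* is the deterministic set function

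$$g(D)=\mathbb E\,w(\{v:(x,v)\text{ passes the test in }\Phi\text{ for some }x\in D\}).$$

This is an average of coverage functions, so it is monotone and submodular. An explored vertex $x$ *catches* $v$ if $(x,v)$ passes the test in $\Phi_{\sigma(x)}$.

The next lemma is the central step. At a small cost, it lets us assume that $x^-$ had a valuable neighborhood made entirely of unrevealed edges.

**Lemma 4.** Let a test have value $g$, and let $\tau>0$ satisfy $g(x)\le\tau$ for all $x\notin Z$. Some vertices explored in indirect stages can be marked *cheap* so that the following hold.

1. If $c_v$ counts the stages in which a cheap vertex catches $v$, then $\mathbb E\sum_vw_vc_v\le r\tau b$.
2. If $x$ is explored in an indirect stage, $P_x$ avoids $Z$, and $x$ is not cheap, then $g(B^\circ_r(x^-))\ge\tau$, with the ball taken in $\Phi_{\sigma(x^-)}-Z$.

*Proof.* In each indirect stage, list the vertices $x$ of that stage whose paths $P_x$ avoid $Z$, in nonincreasing order of $\sigma(x^-)$. Mark the shortest prefix of value at least $\tau$, or the whole list if there is none. The marked set $D$ has $g(D)\le2\tau$ and is determined before the stage. Since the test is increasing, the conditional expected weight caught by $D$ is at most $g(D)$. Summing over the indirect stages proves the first claim.

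If $x$ is listed but unmarked, then $g(D)\ge\tau$, and $\sigma(y^-)\ge\sigma(x^-)$ for all $y\in D$. Hence $P_x$ and all these paths $P_y$ lie in $\Phi_{\sigma(x^-)}-Z$. Walk from $x^-$ back along $P_x$ to the initiator, and then along $P_y$. This reaches each $y\in D$ within $r$ hops. ∎

### D. Far Participants

Both lemmas below use a tower $T_0=t\ge2$, $T_{j+1}=2^{T_j}$.

**Lemma 5.** Let $1\le J\le\log^*n$, $t=\max\{2,\log^{(J)}n\}$ and $K\ge(2J+3)(k-1)$. The far participants $v$ with $B_K(v)\cap Z=\emptyset$ have expected total weight at most $192k^3tb$.

*Proof.* We may set $w=0$ on $Z$, so that $w(V)\le n$ by (1). Note that $T_J\ge n$. Put $\delta_0=1$ and $\delta_j=T_j^{-2}$ for $j\ge1$, and let

$$\rho_j=L_{j+1}+r,\qquad\tau_j=8\rho_j^2\delta_jT_j.$$

For $j<J$ we have $\rho_j+L_j\le K$. Define tests, with values $g_j$, recursively:

- Test 0: $d^\circ(x,v)\le L_0$.
- Test $j+1$: $d^\circ(x,v)\le L_{j+1}$ and $g_j(B^\circ_r(x))\ge\tau_j$.

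We claim that

$$g_j(D)\le\delta_jF_{L_j}(D)\qquad\text{for all }D\subseteq V\text{ and }j\le J.\tag{6}$$

This is clear for $j=0$. Assume it for some $j<J$. By (3), $\mathbb E\,g_j(B^\circ_{\rho_j}(y))\le2\rho_j\delta_j$ for all $y\notin Z$.

Fix $D$ and $v$, and list the paths in $G-Z$ of length at most $L_{j+1}$ from $D$ to $v$. Suppose $(x,v)$ passes test $j+1$ for some $x\in D$. Then $P^*$ exists, and $B^\circ_r(x)\subseteq B^\circ_{\rho_j}(v)$. The latter set lies in the $\rho_j$-ball around $V(P^*)$ in $\Phi-Z-E(P^*)$, as one sees by cutting a path at its last visit to $P^*$. That ball therefore has $g_j$-value at least $\tau_j$.

Every listed path has at most $\rho_j$ vertices. By Lemmas 1 and 3, the probability that some $x\in D$ passes with $v$ is at most

$$e^{1-2T_j}\Pr[P^*\text{ exists}]\le4^{-T_j}\Pr[d(D,v)\le L_{j+1}].$$

Since $4^{-T_j}=\delta_{j+1}$, summing with weights $w_v$ proves (6).

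By (1) and (6), $g_j(x)\le\delta_j\le\tau_j$ for $x\notin Z$. So Lemma 4 applies to each test $j<J$ with threshold $\tau_j$.

Let $v$ be as in the statement. Its trace includes $x_0,\dots,x_J$, and all the paths involved avoid $Z$. By (4), $x_0$ catches $v$ under test 0. If $x_j$ is not cheap for test $j$, then $x_{j+1}$ catches $v$ under test $j+1$, by (4) and Lemma 4. Hence either a cheap vertex catches $v$ under some test $j<J$, or $(x_J,v)$ passes test $J$ in $\Phi$. The expected weight of all such $v$ is at most

$$rb\sum_{j<J}\tau_j+g_J(V).$$

Here $g_J(V)\le\delta_Jn\le1$. Also $\rho_j\le(j+3)k$ and $\sum_{j\ge1}(j+3)^2/T_j<6$, so $\sum_j\tau_j\le8k^2(9t+6)\le96k^2t$. The total is at most $192(k-1)k^2tb+1\le192k^3tb$. ∎

To approach $1-1/e$, we need an arbitrarily small coefficient of $b$. We obtain it by letting a trace fail the first threshold many times before charging it.

**Lemma 6.** Let $0<\eta\le1$ and let $s\ge1$ be an integer. Put

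$$J=\log^*n,\quad\rho=Jr,\quad t=\log(500\rho^6/\eta),\quad m=\lceil48r\rho^3t/\eta\rceil,\quad h=m+2sJ.$$

If $K\ge L_h+\rho$, then the far participants $v$ with $|B_K(v)\cap Z|<s$ have expected total weight at most $\eta b$.

*Proof.* Put $L=L_h$, $\alpha_0=2\rho$ and $\alpha_j=10\rho^3T_j^{-2}$ for $j\ge1$. In this proof let

$$\rho_j=(J-j)r,\qquad\tau_j=12\rho^2\alpha_jT_j,$$

and use the following tests, with values $g_j$:

- Test 0: $d(x,v)\le L$.
- Test $j+1$: $d(x,v)\le L$ and $g_j(B^\circ_r(x))\ge\tau_j$.

*Step 1: the values decay.* We claim that

$$\mathbb E\,g_j(B^\circ_{\rho_j}(y))\le\alpha_j\qquad\text{for all }y\notin Z\text{ and }j\le J.\tag{7}$$

For $j=0$ this is (3). Assume it for some $j<J$. Put $\beta=e^{1-3T_j}$ and $q(D)=\Pr[g_j(B^\circ_r(D))\ge\tau_j/2]$.

Fix $D\subseteq V\setminus Z$ and $v$. List the paths of length at most $L$ from $D$ to $v$, shortest first. For a listed path $P$, let $Y_P$ consist of its vertices in positions $1,\dots,r$, as far as they exist, where the starting vertex has position 0. The vertex of $P^*$ in position $i$ has distance exactly $i$ from $D$. Therefore $B^\circ_r(D)$ lies in the $r$-ball around $D\cup Y_{P^*}$ in $\Phi-Z-E(P^*)$.

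If $(x,v)$ passes test $j+1$ for some $x\in D$, then in this graph the $r$-ball around $D$ or around $Y_{P^*}$ has $g_j$-value at least $\tau_j/2$. Since $|Y_P|\le r\le\rho_j$, Lemma 1 gives $\Pr[g_j(B^\circ_r(Y_P))\ge\tau_j/2]\le\beta$ for every $P$. Lemma 3 now yields

$$g_{j+1}(D)\le F_L(D)\,p(D),\qquad\text{where }p(D)=\min\{1,q(D)+\beta\}.$$

Next let $D=B^\circ_{\rho_{j+1}}(y)$ be random. By Lemma 2, the $r$-ball around $D$ in an independent copy of $\Phi-Z$ is covered by $\rho_{j+1}+1\le\rho$ sets, each distributed as $B^\circ_{\rho_j}(y)$. If the ball has value at least $\tau_j/2$, one of these sets has value at least $\tau_j/(2\rho)$. By Lemma 1, each does so with probability at most $\beta$. Hence $\mathbb E\,q(D)\le\rho\beta$ and $\mathbb E\,p(D)^2\le2\rho\beta$.

By (3) and Lemma 1, $X=F_L(B^\circ_\rho(y))/(4\rho^2)$ satisfies $\mathbb E\,e^X\le2$. Since $X^2\le2(e^X-1)$, we get $\mathbb E\,F_L(D)^2\le32\rho^4$. By the Cauchy–Schwarz inequality and $\rho\ge2$,

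$$\mathbb E\,g_{j+1}(D)\le8\rho^{5/2}\sqrt\beta\le10\rho^3\,4^{-T_j}=\alpha_{j+1}.$$

This proves (7). In particular $g_j(x)\le\alpha_j\le\tau_j$ for $x\notin Z$, so Lemma 4 applies to each test $j<J$.

*Step 2: following a trace.* Let $v$ be as in the statement. Its trace includes $x_0,\dots,x_h$. Give $x_0$ level 0, and assign further levels until level $J$ or $x_h$ is reached. If $x_i$ has level $j<J$, the next step is of one of three kinds:

- *Blocked:* $P_{x_i}$ meets $Z$. Give $x_{i+1}$ level 0.
- *Cheap:* $P_{x_i}$ avoids $Z$ and $x_i$ is cheap for test $j$. Give $x_{i+1}$ level 0.
- *Rising:* neither case holds. Give $x_{i+1}$ level $j+1$.

By (4) and Lemma 4, a vertex of level $j$ catches $v$ under test $j$.

The vertices of $P_{x_i}$ are explored during the interval $[\sigma(x_{i+1}),\sigma(x_i)]$. So each vertex lies on at most two of these paths. The paths lie in $B_K(v)$, and hence at most $2(s-1)$ steps are blocked.

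Suppose level $J$ is never reached and no cheap step occurs at a positive level. Then every maximal run of rising steps has length less than $J$, and it is followed by a blocked step or by the end of the sequence. At most $2sJ$ steps are blocked or rising. Thus at least $m$ steps are cheap at level 0, and they occur in distinct stages.

*Step 3: summing.* Every $v$ in the statement is therefore caught by cheap vertices in $m$ stages under test 0, or is caught by a cheap vertex under a test $1\le j<J$, or passes test $J$ with some vertex. By Lemma 4, the expected total weight is at most

$$\frac{r\tau_0b}{m}+rb\sum_{1\le j<J}\tau_j+g_J(V).$$

The first term is at most $\eta b/2$, because $\tau_0=24\rho^3t$. The second is at most $240\rho^62^{-t}b$, because $\tau_j=120\rho^5/T_j$. For the third, $g_J(x)=0$ on $Z$, so (7) and $T_J\ge\max\{n,2^t\}$ give $g_J(V)\le n\alpha_J\le10\rho^32^{-t}$. By the choice of $t$, the last two terms sum to at most $\eta b/2$. ∎

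### E. Approximation Performance

From now on assume $\theta>0$.

**Lemma 7.** Suppose $K$, $s\ge1$ and $\eta>0$ have the following property. In every instance on $n$ users satisfying (1), and for every deterministic $k$-hop policy, the far participants $v$ with $|B_K(v)\cap Z|<s$ have expected total weight at most $\eta b$. Then

$$\mathrm{ALG}_K\ge\frac{1-1/e}{\gamma}\cdot\frac{R_k}{R_0}\,\mathrm{OPT}_k,\qquad\text{where }\gamma=1+\frac{\max\{\eta,(1-\theta)^s\}}{\theta}.$$

*Proof.* Scale the revenues so that $R_k=1$. Let $\pi^*$ be a deterministic optimal $k$-hop policy, and let $N^*$ be its expected number of participants. Then $\mathrm{OPT}_k\le R_0N^*$. Run $\pi^*$ and greedy on the same realization, each seeing only its own feedback. Let $f_i$ be greedy's expected revenue after $i$ invitations.

Fix $i<b$ and condition on greedy's observations $\psi$ at that time. Edges and responses are still independent, with the observed ones now having probability 0 or 1. Let $Z$ be the set of users who rejected greedy, and let $w$ be the indicator of greedy's non-participants. Let $\mu$ be the largest gain $\Delta(u|\psi)$, so that $\mathbb E\mu=f_{i+1}-f_i$.

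In this conditional instance, an uninvited user has $\theta_uF_K(u)\le\mu$, since each new participant brings revenue at least 1. A user who accepted has $F_K(u)=0$, and a user in $Z$ has acceptance probability 0. So (1) holds after dividing $w$ by $\mu/\theta$. If $\mu=0$, divide by any positive number and let it tend to zero.

Each participant $v$ of $\pi^*$ belongs to at least one of four classes:

1. Greedy has reached $v$. The expected number of these is at most $f_i$.
2. Greedy has not reached $v$, and $v$ is near. By (5), the expected number is at most $b\,\mathbb E\mu$.
3. Greedy has not reached $v$, $v$ is far, and $|B_K(v)\cap Z|<s$. By hypothesis, the expected number is at most $\eta b\,\mathbb E\mu/\theta$.
4. Greedy has not reached $v$, and $|B_K(v)\cap Z|\ge s$.

To bound the last class, condition on the live graph instead of $\psi$. Let $p$ be the probability that greedy invites someone in $B_K(v)$ among its first $i$ invitations. Each invitation is accepted with conditional probability at least $\theta$. So greedy reaches $v$ with probability at least $\theta p$, while it sends $s$ invitations into $B_K(v)$ and has the first $s$ all rejected with probability at most $(1-\theta)^sp$. The last class thus has expected size at most $(1-\theta)^sf_i/\theta$.

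Adding the four bounds gives

$$N^*/\gamma\le f_i+b(f_{i+1}-f_i).$$

Hence $N^*/\gamma-f_{i+1}\le(1-1/b)(N^*/\gamma-f_i)$, and $f_b\ge(1-1/e)N^*/\gamma$. ∎

**Theorem 3.** If $1\le J\le\log^*n$ and $K\ge(2J+3)(k-1)$, then

$$\mathrm{ALG}_K\ge\frac{\theta}{310\,k^3\max\{2,\log^{(J)}n\}}\cdot\frac{R_k}{R_0}\,\mathrm{OPT}_k.$$

In particular, $K=(k-1)(2\log^*n+3)$ gives a ratio independent of the network and the budget.

*Proof.* By Lemma 5, Lemma 7 applies with $s=1$ and $\eta=192k^3t$, where $t=\max\{2,\log^{(J)}n\}$. Then $\gamma\le193k^3t/\theta$, and $193/(1-1/e)<310$. ∎

**Theorem 4.** There is an absolute constant $C$ such that, for $0<\varepsilon<1$ and

$$K\ge\frac{Ck^5(\log^*n)^3}{\varepsilon\theta}\log\frac{k\log^*n}{\varepsilon\theta},$$

we have

$$\mathrm{ALG}_K\ge\left(1-\frac1e-\varepsilon\right)\frac{R_k}{R_0}\,\mathrm{OPT}_k.$$

*Proof.* Take $\eta=\varepsilon\theta$ and $s=\lceil\theta^{-1}\ln(1/\eta)\rceil$. For large enough $C$, the hypothesis gives $K\ge L_h+\rho$ in Lemma 6. Lemma 7 then applies with $\gamma\le1+\varepsilon$. ∎

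**Remark 1.** Suppose each invitation falls short of the largest gain by at most $\xi$ in expectation. The recurrence in Lemma 7 then loses at most $b\xi$ in total. Since $\mathrm{OPT}_k\ge\theta R_0$, Monte-Carlo estimation preserves Theorems 3 and 4 up to a factor $1-\varepsilon$, in time polynomial in $n$, $k$, $R_0/R_k$, $1/\theta$ and $1/\varepsilon$.

## VI. Conclusion

On undirected networks with acceptance probabilities bounded below, $\Theta(k\log^*n)$ hops are necessary and sufficient for Adaptive-Invitation to earn a constant fraction of the optimal adaptive $k$-hop revenue. The fraction depends on $k$, $\theta$ and $R_k/R_0$, and we have not optimized it. Two questions remain. The first is the leading constant of the threshold, which we have placed between $k-1$ and $2(k-1)$. The second is whether the ratio $1-1/e-\varepsilon$ is already reached with $O(\log^*n)$ hops.
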